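# AVERAGE COST CONTROL OF TIME-VARYING STOCHASTIC SYSTEMS WITHOUT LYAPUNOV CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the system $x_{t+1}=G_t(x_t,a_t)+\xi_t$ in $\mathbb R^d$, where the i.i.d. noise has a bounded, positive, $C^1$ density with finite Fisher information. Suppose first that $G_t\to G$, and that the limit problem has a near-monotone cost and satisfies continuity and compactness conditions. We prove that its optimal stationary policies are sample path average cost optimal for the time-varying system if the uniform error, in the Fisher norm, is at most $\eta/\sqrt t$ with $\eta<\sqrt2$. No Lyapunov condition is assumed, and $\sqrt2$ is best possible. For slower power rates, under an extra moment condition on the score of the noise, we give a return time criterion with a sharp constant.

Suppose next that a nominal drift is perturbed by an unknown bounded term, which is linear in finitely or infinitely many parameters and acts in directions available to the controller. Let the parameter increments have known bounds $\delta_t$ in a weighted norm. If $\sum\delta_t<\infty$ and the noise satisfies further regularity conditions, one randomized compensator makes the law of the whole trajectory absolutely continuous with respect to the nominal law, for every policy. For nonincreasing $\delta_t$ with divergent sum this is impossible, even for a scalar offset.

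**1. Introduction.** Let the state $x_t\in\mathbb R^d$ of a controlled process obey

$$x_{t+1}=G_t(x_t,a_t)+\xi_t\qquad(t=0,1,\dots),\tag{1}$$

where $a_t$ is the action and the $\xi_t$ are i.i.d. If $G_t$ settles down to a function $G$, it is natural to design a controller for the *limit system*

$$x_{t+1}=G(x_t,a_t)+\xi_t\tag{2}$$

and to run it on (1). We ask when this is optimal in the long run, and what can be done when $G_t$ is unknown or converges too slowly.

Hilgert and Hernández-Lerma [6] were led to (1) by biotechnological models. They freeze the index of $G_t$, solve the resulting time-invariant problems, and obtain *expected average cost* (EAC) and *sample path average cost* (SPAC) optimal policies for (2). They do not analyze (1) itself. Their main hypothesis is a geometric Lyapunov inequality common to all frozen models and all stationary policies. Later work also uses uniform hypotheses: ergodicity or span contraction in control [11, 21], and common drift conditions for nonhomogeneous and adaptive chains [3, 4, 14].

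Without such a hypothesis, the only general tool we know is absolute continuity [8, 10, 20], which requires the errors $G_t-G$ to be square summable. Outside that range the laws of (1) and (2) can be mutually singular. Particular random walks show that a vanishing time-dependent drift can then decide between recurrence and transience [15]. We obtain two sharp results in this range. Throughout, the noise has a bounded, positive, $C^1$ density with finite Fisher information.

The first result is a speed limit. Assume that the limit problem satisfies continuity and compactness conditions and that its cost is near-monotone. For a cost tending to infinity with $|x|$, near-monotonicity just means that the optimal stationary cost is finite. If the uniform error is at most $\eta/\sqrt t$ in the Fisher norm, with $\eta<\sqrt2$, then the optimal stationary policies of (2) are SPAC optimal for (1) (Theorem 3). For every $\eta>\sqrt2$, and every such noise, there is a model in which the state escapes to infinity with positive probability (Theorem 4). Given enough moments of the score, the same theorems determine how much recurrence of the optimally controlled limit is needed at each slower power rate.

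The second result concerns an unknown perturbation that is bounded, linearly parametrized, and acts in directions the controller can also act in. The parameter may be infinite-dimensional, as in nonparametric adaptive control [7, 17], and the noise must be somewhat more regular. Suppose the parameter increments have known summable bounds in a suitable norm; this permits arbitrarily slow convergence. Then a randomized compensator gives the true system *every* almost sure property of the nominal one, with no stability assumption (Theorem 7). For nonincreasing bounds, summability is necessary already for a scalar offset. As a consequence we obtain adaptive SPAC optimal policies for control-affine systems with a state cost (Corollary 8).

Several ingredients are borrowed. The lower bound on the cost is the occupation measure argument of [1, 2, 13]. The counterexample is built from a test of power one [18]. The compensator combines the innovations idea [9], Bayesian embedding [12, 19], and a random additive term similar to the randomized priors of [16]. Bayesian embedding gives conclusions for almost every parameter; ours hold for every admissible parameter sequence.

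Section 2 describes the models, Section 3 states the results, and Section 4 contains the proofs.

**2. Markov control models.** The action set $\mathbf A$ is a Borel space. The admissible pairs $z=(x,a)$ form a Borel set $\mathbf K\subset\mathbb R^d\times\mathbf A$ that contains the graph of a measurable map. The drifts $G_t,G:\mathbf K\to\mathbb R^d$ and the cost $c:\mathbf K\to[0,\infty)$ are measurable. Policies may be randomized and history-dependent. For a policy $\pi$ and an initial state $x$, let $\widetilde P^\pi_x$ and $P^\pi_x$ be the laws of $z_t=(x_t,a_t)$, $t\ge0$, under (1) and (2), respectively. We write $\gamma$ for the density of $\xi_0$, which will be positive, and $\mu(g)$ for $\int g\,d\mu$.

*Average cost criteria.* Put $\bar c_N=N^{-1}\sum_{t<N}c(z_t)$. For either system, a policy is *SPAC optimal*, with optimal cost $\widehat\varrho$, if from every initial state $\limsup\bar c_N=\widehat\varrho$ a.s. under that policy and $\limsup\bar c_N\ge\widehat\varrho$ a.s. under all policies. A policy is *EAC optimal* if it minimizes the upper limit of the expectation of $\bar c_N$ from every initial state.

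*Optimal pairs.* Call a probability $\mu$ on $\mathbf K$ *stationary* if its state marginal has density $y\mapsto\int\gamma(y-G(z))\,\mu(dz)$, and set

$$\varrho:=\inf\{\mu(c):\mu\text{ stationary}\}\qquad(\inf\emptyset=\infty).$$

Disintegrating such a $\mu$ gives a randomized stationary policy $f(da\,|\,x)$. We call $(f,\mu)$ an *optimal pair* if $\mu(c)=\varrho$; these are the optimal stationary policies meant above.

Under $f$, system (2) makes $\{z_t\}$ a Markov chain with kernel

$$Q(z,dy\,da)=\gamma(y-G(z))\,dy\,f(da\,|\,y).$$

We denote its law from $z$ by $P_z$. The measure $\mu$ is invariant, and it is ergodic because every $Q(z,\cdot)$ is equivalent to $\mu$. A *ball* is a set $D=\{(x,a)\in\mathbf K:|x|\le R\}$ with $R>0$. Given a ball, put

$$\tau:=\inf\{n\ge1:z_n\in D\},\qquad E_D:=\int_D\mu(dz)\,E_z .$$

Kac's formula states that

$$E_D\sum_{n<\tau}g(z_n)=\mu(g)\quad(g\ge0),\qquad\text{and in particular}\quad E_D\tau=1.\tag{3}$$

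**3. Main results.** The first hypothesis concerns the noise.

ASSUMPTION 1. The density $\gamma$ is bounded, positive and $C^1$, and $E|\nabla\log\gamma(\xi_0)|^2<\infty$.

The *Fisher norm* on $\mathbb R^d$ is given by $|h|_I^2:=E(h\cdot\nabla\log\gamma(\xi_0))^2$. It is a norm because $\gamma$ cannot be constant along a direction. For standard Gaussian noise it is the Euclidean norm.

The second hypothesis involves only the limit model.

ASSUMPTION 2. (a) Balls are compact, $G$ is continuous, and $c$ is lower semicontinuous.

(b) The cost is near-monotone: $\varrho<c_\infty:=\lim_{R\to\infty}\inf\{c(x,a):|x|>R\}$.

For $\eta>0$ and $0<\alpha\le1/2$, put $\varepsilon_t:=\eta(t+1)^{-\alpha}$ and $S_n:=\sum_{t<n}\varepsilon_t^2$. We consider drifts such that

$$\sup_{z\in\mathbf K}|G_t(z)-G(z)|_I\le\varepsilon_t\qquad\text{for all large }t.\tag{4}$$

THEOREM 3. *Let Assumptions 1 and 2 and condition* (4) *hold. Then an optimal pair exists. Let $(f,\mu)$ be any optimal pair, and suppose that either*

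(a) *$\alpha=1/2$ and $\eta<\sqrt2$; or*

(b) *$E|\nabla\log\gamma(\xi_0)|^{1/\alpha}<\infty$ and, for some ball $D$ and some $\kappa>1/2$,*

$$E_D\exp(\kappa S_\tau)<\infty.\tag{5}$$

*Then, for every initial state $x$ and every real $\mu$-integrable function $g$,*

$$\frac1N\sum_{t<N}g(z_t)\to\mu(g)\qquad\widetilde P^f_x\text{-a.s.}\tag{6}$$

*The policy $f$ is SPAC optimal for both* (1) *and* (2)*, with optimal cost $\varrho$. If $c$ is bounded, $f$ is also EAC optimal for both.*

Neither $\sqrt2$ in (a) nor $1/2$ in (b) can be improved.

THEOREM 4. *Let $\gamma$ satisfy Assumption 1. Suppose that $\alpha<1/2$, or that $\alpha=1/2$ and $\eta>\sqrt2$. For every $\kappa<1/2$ there is a model with bounded cost and $G_t=G+\varepsilon_te$, where $e$ is a fixed vector with $|e|_I=1$, such that:*

(i) *Assumption 2 holds, and every optimal pair satisfies* (5) *for some ball;*

(ii) *from some initial state, under every policy for* (1)*, with positive probability $|x_t|\to\infty$ and $\lim\bar c_N>\varrho$. The expected average cost also exceeds $\varrho$.*

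REMARK 5. (i) For $\alpha=1/2$, a finite moment $E_D\tau^p$ allows every $\eta<\sqrt{2p}$. For $\alpha<1/2$ and noise as in (b), a finite moment $E_D\exp(b\tau^{1-2\alpha})$ allows $\eta^2<2b(1-2\alpha)$. We do not decide the boundary cases.

(ii) For $\alpha=1/2$ and *any* $\eta$, almost surely either $|x_t|\to\infty$ or the convergence in (6) holds. This follows from Lemma 14, applied to the balls of integer radius.

(iii) Some uniformity in (4) is needed. Take $d=1$, standard Gaussian noise, $\mathbf A=[0,1]$, $c=x^2$ and $G_t(x,a)=\min(1,2|ta-1|)$. Then $G_t\to1$ pointwise and $\varrho=2$, but $a_t=1/t$ gives average cost 1. The frozen models with $t\ge1$ also have value 1, so the convergence of values in [6, Theorem 4(b)] needs some uniformity in $a$ as well.

We turn to unknown drifts. Assumption 2 and condition (4) are now dropped, and $G$ is any known measurable *nominal* drift. Let $\phi_1,\phi_2,\ldots:\mathbf K\to\mathbb R^d$ be finitely or countably many known measurable functions with $|\phi_j|\le1$. Fix weights $w_j>0$ with $\sum w_j\le1$. For a coefficient vector $\theta=(\theta^j)$, put

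$$\Phi(z)\theta=\sum_j\theta^j\phi_j(z),\qquad\|\theta\|^2=\sum_j\frac{(\theta^j)^2}{w_j},\qquad\|\theta\|_*^2=\sum_j\frac{(\theta^j)^2}{w_j^2}.$$

Then $|\Phi(z)\theta|\le\|\theta\|\le\|\theta\|_*$. Let $\mathbf H$ be the Hilbert space with norm $\|\cdot\|$. For example, with the trigonometric system on a cube and $w_k$ proportional to $(1+|k|)^{-s}$, $k\in\mathbb Z^d$, $s>d$, the norm $\|\cdot\|_*$ is equivalent to the periodic Sobolev norm of order $s$.

The true drift is $G_t=G+\Phi\theta_t$, and the controller may subtract a term of the same form:

$$x_{t+1}=G(z_t)+\Phi(z_t)(\theta_t-v_t)+\xi_t.\tag{7}$$

The deterministic sequence $(\theta_t)$ is unknown. We know only numbers $\delta_t>0$ such that it belongs to

$$\Theta:=\{(\theta_t):\|\theta_t-\theta_{t-1}\|_*\le\delta_t\text{ for all }t\ge0\}\qquad(\theta_{-1}:=0).$$

A *compensator* chooses $v_t\in\mathbf H$ as a measurable function of $z_0,\dots,z_t$ and an independent random seed. The policy that chooses $a_t$ sees only states and actions, as before.

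ASSUMPTION 6. The density $\gamma$ is $C^2$, $E|\xi_0|^4<\infty$, and for every $R>0$,

$$\sup_{|h|\le R}\int\frac{|\nabla^2\gamma(y-h)|^2}{\gamma(y)}\,dy<\infty .$$

Nondegenerate Gaussian densities satisfy Assumptions 1 and 6, as do Student densities with more than four degrees of freedom.

THEOREM 7. *Let Assumptions 1 and 6 hold.*

(a) *If $\sum\delta_t<\infty$, there is a compensator with $\|v_t\|$ bounded by a constant and with the following property. For every $(\theta_t)\in\Theta$, every policy $\pi$ and every $x$, the law of $(z_t)_{t\ge0}$ under* (7) *is absolutely continuous with respect to $P_x^\pi$.*

(b) *Suppose that $\delta_t$ is nonincreasing, $\sum\delta_t=\infty$, and $\phi_1$ is a constant unit vector. Then for every compensator, $\pi$ and $x$, there is $(\theta_t)\in\Theta$ for which the two laws are mutually singular. It can be chosen to tend to zero and to have only its first coordinate nonzero.*

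For an application, consider the control-affine system

$$x_{t+1}=F(x_t)+B(x_t)\Big[u_t+\sum_j\theta_t^j\psi_j(x_t)\Big]+\xi_t,\qquad u_t\in\mathbb R^m,\tag{8}$$

where $F$, $B$ and $\psi_j$ are known and measurable, $B(x)$ has operator norm at most 1, and $|\psi_j|\le1$. The cost depends only on the state.

COROLLARY 8. *Let Assumptions 1 and 6 hold, and let $\sum\delta_t<\infty$. If* (8) *with $\theta_t\equiv0$ has a SPAC optimal policy, then a single randomized control law is SPAC optimal for every $(\theta_t)\in\Theta$, with the same optimal cost. The competing policies may depend on $(\theta_t)$.*

REMARK 9. The seed is essential in Theorem 7(a). Suppose that $\phi_1$ is a constant unit vector and that there is no seed. Then $v_t$ is a function of the trajectory, so a constant offset can be recovered from the trajectory by averaging (7). The uncountably many resulting laws live on disjoint sets, and cannot all be absolutely continuous with respect to one probability.

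**4. Proofs.** The letter $C$ denotes a finite constant that may change. We use two standard facts about a sum $M_n=\sum_{t<n}d_t$ of martingale differences whose conditional variances sum to $\langle M\rangle_n$ (see [5, Chapter 2]). The strong law says that $M_n=O(1)+o(\langle M\rangle_n)$ a.s. Rosenthal's inequality says that, for $q\ge2$,

$$E\max_{k\le n}|M_k|^q\le C_q\Big(E\langle M\rangle_n^{q/2}+\sum_{t<n}E|d_t|^q\Big).$$

We also need the elementary bounds, valid for $y\ge0$ and $0<\alpha\le1/2$,

$$\sum_{s\ge1}\min(1,y/s)^2\le3y,\qquad\sum_{s\ge1}\min\{(y/s)^2,(y/s)^\alpha\}\le4y.\tag{9}$$

LEMMA 10. *Under Assumptions 1 and 2 an optimal pair exists. If also $G_t\to G$ uniformly, then $\liminf\bar c_N\ge\varrho$ $\widetilde P^\pi_x$-a.s. for all $\pi$ and $x$.*

*Proof.* Let $\mathcal U$ be a countable, uniformly dense subset of the nonnegative functions in $C_c(\mathbb R^d)$. Put $Tu(z)=Eu(G(z)+\xi_0)$, and regard $u$ also as a function on $\mathbf K$. Suppose that probabilities $m_N$ on $\mathbf K$ satisfy

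$$m_N(u)-m_N(Tu)\to0\qquad(u\in\mathcal U).\tag{10}$$

The space $\mathbf K$ is locally compact. Pass to a subsequence that attains $\liminf m_N(c)$ and converges vaguely to a measure $m$ of mass $\lambda\le1$.

Since $u$ has compact support in $\mathbf K$ and $Tu\ge0$ is continuous, $m(u)\ge m(Tu)$. Thus the state marginal of $m$ dominates the measure with density $\int\gamma(\cdot-G(z))\,m(dz)$. Both have mass $\lambda$, so they coincide. Hence $m(c)\ge\lambda\varrho$.

Fix $r\in(\varrho,c_\infty)$. The function $(c-r)^+$ is lower semicontinuous, and $(r-c)^+$ is upper semicontinuous with compact support. Therefore

$$\liminf m_N(c)\ge r+m(c-r)\ge\lambda\varrho+(1-\lambda)r\ge\varrho.$$

For a minimizing sequence of stationary measures this forces $\lambda=1$ and $m(c)=\varrho$, which gives an optimal pair. The empirical measures of $z_0,\dots,z_{N-1}$ satisfy (10) a.s., by the martingale strong law and the uniform continuity of $u$. This gives the second claim. ∎

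In Lemmas 11–14 we suppose that Assumption 1 and (4) hold and that $E|\nabla\log\gamma(\xi_0)|^{1/\alpha}<\infty$. We fix $(f,\mu)$, an initial state and a ball $D$, and write $P,\widetilde P$ for the two laws under $f$. Put $q=2/\alpha$, $\mathcal F_t=\sigma(z_0,\dots,z_t)$, and

$$\ell_t=\frac{\gamma(x_{t+1}-G_t(z_t))}{\gamma(x_{t+1}-G(z_t))},\qquad L_n=\prod_{t<n}\ell_t,\qquad\tau_s=\inf\{n\ge1:z_{s+n}\in D\}.$$

Thus $L_n=d\widetilde P/dP$ on $\mathcal F_n$. The state marginal of $\mu$ has a positive continuous density and $\gamma$ is bounded. So there is a constant $M$ such that

$$\widetilde E[1_D(z_s)h(z_s)\,|\,\mathcal F_{s-1}]\le M\int_Dh\,d\mu\qquad(s\ge1,\ h\ge0).\tag{11}$$

LEMMA 11. *There are numbers $b_t\ge0$ with $\sum b_t<\infty$ such that, for all large $t$,*

$$E[(\ell_t^{1/2}-1)^2\,|\,\mathcal F_t]\le\varepsilon_t^2/4,\qquad E[|\ell_t^{1/q}-1|^q\,|\,\mathcal F_t]\le b_t.\tag{12}$$

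*Moreover, $\limsup\ell_t\le1$ $\widetilde P$-a.s.*

*Proof.* Put $h=G_t(z_t)-G(z_t)$ and $\ell(y)=\gamma(y-h)/\gamma(y)$. The first bound follows from Jensen's inequality and the identity

$$\sqrt{\gamma(y-h)}-\sqrt{\gamma(y)}=-\frac12\int_0^1\big(\sqrt\gamma\;h\cdot\nabla\log\gamma\big)(y-uh)\,du.$$

For the second, let $W=|h|\,|\nabla\log\gamma(\xi_0)|$. Integrating the derivative of $u\mapsto e^{-ku}\gamma(y-uh)$ over $[0,1]$ gives

$$\int\big(e^{-k}\gamma(y-h)-\gamma(y)\big)^+dy\le E(W-k)^+\qquad(k>0).$$

With $U=(1-1/\ell)^+$ and $v=1-e^{-k}\le k$, this implies $\int(U-v)^+\ell\gamma\,dy\le E(W-v)^+$. Multiplying by $q(q-1)v^{q-2}$ and integrating over $0<v<1$, we get

$$\int U^q\ell\gamma\,dy\le qE\min(W^q,W).$$

Where $\ell\ge1$ we have $(\ell^{1/q}-1)^q\le\ell U^q$. The region $\ell<1$ is handled by translating and replacing $h$ by $-h$. Hence $\int|\ell^{1/q}-1|^q\gamma\,dy\le2qE\min(W^q,W)$. Since $|h|\le C(t+1)^{-\alpha}$, the second bound in (9) supplies a summable majorant $b_t$.

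Finally, $\ell\le C_k|\ell^{1/q}-1|^q$ when $\ell>e^k$. So $\widetilde P(\ell_t>e^k)\le C_kb_t$ for large $t$, and the Borel–Cantelli lemma applies. ∎

LEMMA 12. *If* (5) *holds with $\kappa>1/2$, then $z_t\in D$ infinitely often, $\widetilde P$-a.s.*

*Proof.* Fix $\kappa'\in(1/2,\kappa)$. For $u,k>0$, set $C_{u,k}=(1+u)((1+2u)e^{ku}-1)$. The function $y^{2+2u}-1-(1+u)(y^2-1)$ vanishes together with its derivative at $y=1$. Its second derivative is at most $2C_{u,k}$ on $[0,e^{k/2}]$. Thus, for all $\ell\ge0$,

$$\ell^{1+u}1\{\ell\le e^k\}\le1+(1+u)(\ell-1)+C_{u,k}(\sqrt\ell-1)^2.$$

Since $C_{u,k}/u\to2+k$ as $u\to0$, we can choose $k,u$ with $C_{u,k}\le4u\kappa'$. By (12), for each large $m$ the product

$$\prod_{t=m}^{n-1}\ell_t^u\,e^{-u\kappa'\varepsilon_t^2}\,1\{\ell_t\le e^k\}$$

is a nonnegative $\widetilde P$-supermartingale in $n$, and so is a.s. bounded. The indicators are eventually 1, by Lemma 11. Hence $L_n=O(e^{\kappa'S_n})$ $\widetilde P$-a.s.

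Put $r(n)=e^{\kappa S_n}$ and $N_0=\{z:E_zr(\tau)=\infty\}$. If $\mu(N_0)>0$, then by (3) an excursion from $D$ meets $N_0$ with positive measure. By the Markov property this contradicts (5). So $\mu(N_0)=0$, and $z_m\notin N_0$ a.s. for $m\ge1$. Now

$$\widetilde E\Big[1\{\tau_m>n\}\frac{r(n)L_m}{L_{m+n}}\,\Big|\,\mathcal F_m\Big]=r(n)P_{z_m}(\tau>n)\le E_{z_m}r(\tau)<\infty.$$

But $r(n)/L_{m+n}\to\infty$ $\widetilde P$-a.s., because $S_{m+n}\le S_m+S_n$ and $S_n\to\infty$. Fatou's lemma gives $\widetilde P(\tau_m=\infty)=0$. ∎

Although $P$ and $\widetilde P$ may be singular, they are comparable on each late excursion.

LEMMA 13. *Suppose that $E_D\tau^{1/(2\alpha)}<\infty$. Then, $\widetilde P$-a.s., for all large $s$ with $z_s\in D$ we have $L_{s+n}\le2L_s$ for every finite $n\le\tau_s$.*

*Proof.* Fix a large $s$, and let $\sigma$ be the first $n$ with $L_{s+n}>2L_s$. Let $B_s$ be the event that $z_s\in D$, $\sigma<\infty$, $\sigma\le\tau_s$, and $\ell_t\le2$ for $s\le t<s+\sigma$. By Lemma 11, it suffices to prove $\sum_s\widetilde P(B_s)<\infty$.

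On $B_s$ we have $L_{s+\sigma}\le4L_s$, so $\widetilde P(B_s|\mathcal F_s)\le4P(B_s|\mathcal F_s)$. The $P$-martingale differences

$$d_t=\ell_t\wedge2-E[\ell_t\wedge2\,|\,\mathcal F_t]$$

satisfy $d_t\ge\ell_t\wedge2-1\ge\log(\ell_t\wedge2)$. Hence $\sum_{t=s}^{s+\sigma-1}d_t>\log2$ on $B_s$. By (12), for $t\ge s$,

$$E[d_t^2\,|\,\mathcal F_t]\le Cs^{-2\alpha},\qquad E[|d_t|^q\,|\,\mathcal F_t]\le Cb_t.$$

Let $m=\lceil s^{2\alpha}\rceil$. Applying Rosenthal's inequality to the sum stopped after $\tau_s\wedge m$ steps, we obtain, on $\{z_s\in D\}$,

$$P(B_s|\mathcal F_s)\le P_{z_s}(\tau>m)+CE_{z_s}\big(s^{-2\alpha}(\tau\wedge m)\big)^{1/\alpha}+C\sum_{n\ge0}b_{s+n}P_{z_s}(\tau>n).$$

The first two terms are at most $CE_{z_s}\min(1,\tau^{1/(2\alpha)}/s)^2$. By (11) and (9), the sum of $\widetilde P(B_s)$ over large $s$ is at most $CE_D\tau^{1/(2\alpha)}+CE_D\tau\sum b_t<\infty$. ∎

LEMMA 14. *Suppose that $E_D\tau^{1/(2\alpha)}<\infty$. Then the convergence in* (6) *holds $\widetilde P$-a.s. on the event $\Omega_0=\{z_t\in D\text{ infinitely often}\}$.*

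*Proof.* We first show that, for integrable $g\ge0$,

$$\limsup\frac1N\sum_{t<N}g(z_t)\le2M\mu(g)\qquad\text{a.s. on }\Omega_0.\tag{13}$$

Put $Y=\sum_{n<\tau}g(z_n)$ and $h(z)=1_D(z)E_zY$, so that $\mu(h)=\mu(g)$ by (3). For $s\ge1$, let $W_s=\sum_{n<\tau_s}g(z_{s+n})$ if $z_s\in D$, $\tau_s<\infty$ and $L_{s+\tau_s}\le2L_s$. Otherwise let $W_s=0$. Changing measure gives

$$\widetilde P(W_s>y\,|\,\mathcal F_s)\le2\cdot1_D(z_s)P_{z_s}(Y>y)\qquad(y\ge0).$$

By (11) and (9), $\sum_s\widetilde E\min(1,W_s/s)^2\le6M\mu(g)$. In particular, $W_s\le s$ eventually.

Set $X_s=W_s\wedge s-\widetilde E[W_s\wedge s\,|\,\mathcal F_s]$. This vanishes unless $s$ is one of the successive visit times $T_1<T_2<\cdots$ of $D$. The variable $X_{T_i}/T_i$, taken to be zero if $T_i=\infty$, is $\mathcal F_{T_{i+1}}$-measurable and has mean zero given $\mathcal F_{T_i}$. The second moments are summable, so $\sum X_s/s$ converges a.s. Kronecker's lemma yields

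$$\limsup\frac1N\sum_{s=1}^NW_s\le2\limsup\frac1N\sum_{s=1}^Nh(z_s).$$

Apply the same truncation to $h(z_s)$, now conditioning on $\mathcal F_{s-1}$. By (11) and (9), the last upper limit is at most $M\mu(h)$. On $\Omega_0$, Lemma 13 gives $\sum_{t<N}g(z_t)\le O(1)+\sum_{s\le N}W_s$, and (13) follows.

Next, (12) implies $E[|\ell_t-1|\,|\,\mathcal F_t]\le\varepsilon_t$ for large $t$. So the martingale strong law gives $N^{-1}\sum_{t<N}(u-Qu)(z_t)\to0$ $\widetilde P$-a.s. for every bounded measurable $u$. By the mean ergodic theorem, such functions $u-Qu$ are dense among the centered elements of $L^1(\mu)$. Hence any integrable $g$ can be written as $\mu(g)+u-Qu+g'$ with $\mu(|g'|)$ arbitrarily small. Applying (13) to $|g'|$ completes the proof. ∎

*Proof of Theorem 3.* Existence is given by Lemma 10. In case (a), choose $\kappa>1/2$ with $\kappa\eta^2\le1$. Then $e^{\kappa S_\tau}\le C\tau$, so (b) holds by (3) and Assumption 1.

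In case (b), $E_D\tau^{1/(2\alpha)}$ is finite, by (3) if $\alpha=1/2$ and by (5) otherwise. Lemmas 12 and 14 give (6). Taking $g=c$ and using Lemma 10 proves SPAC optimality for (1). If $c$ is bounded, EAC optimality follows from Fatou's lemma and bounded convergence. Finally, (2) is the special case $G_t=G$, to which (a) applies. ∎

*Proof of Theorem 4.* We construct a system that runs a sequential test on its own noise, and moves outward until the test stops.

Put $r(n)=e^{\kappa S_n}$. After increasing $\kappa<1/2$ if necessary, we may assume that $\kappa>0$ and $n\le Cr(n)$. Note that $r$ is increasing and $r(m+n)\le r(m)r(n)$. Choose $\beta\in(0,1)$ with $\beta^2/2>\kappa$, and a vector $e$ with $|e|_I=1$.

*The test.* The score $-e\cdot\nabla\log\gamma(\xi_0)$ has mean 0 and variance 1. Approximating it in $L^2$, we find a function $g$, equal to a constant plus a finite combination of indicators of bounded boxes, such that

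$$Eg(\xi_0)=0,\qquad Eg(\xi_0)^2=1,\qquad\beta':=-E[g(\xi_0)\,e\cdot\nabla\log\gamma(\xi_0)]>\beta.$$

Then $Eg(\xi_0+\varepsilon e)=\beta'\varepsilon+o(\varepsilon)$. For observations $y_0,y_1,\dots$, define

$$T=\inf\Big\{n\ge1:\sum_{t<n}\varepsilon_tg(y_t)<\beta S_n-C_0\Big\}.$$

If $y_t=\xi_t+\varepsilon_te$, the sum divided by $S_n$ tends a.s. to $\beta'$. Fix $C_0$ so large that in this case $T=\infty$ with probability at least $1/2$. Also fix radii $R_n$ with $\sum_n\mathrm{Prob}(|\xi_0+\varepsilon_ne|>R_n)\le1/4$.

A *node* is a word $u=(g(y_0),\dots,g(y_{n-1}))$, of length $|u|=n$, for which $T>n$. The empty word is the *root*. For a value $i$ of $g$, let $u*i$ be the word $u$ extended by $i$ if that is a node, and the root otherwise.

Suppose that a node $u$ is continued by independent letters distributed as $g(\xi_0)$. We have $\log Ee^{\beta\varepsilon g(\xi_0)}\sim\beta^2\varepsilon^2/2$ as $\varepsilon\to0$. So Chernoff's bound gives $\mathrm{Prob}(T\ge n)\le C_ue^{-\kappa'S_n}$ for any fixed $\kappa'\in(\kappa,\beta^2/2)$. Thus $r(T)$ has a tail of order $y^{-\kappa'/\kappa}$, and a finite mean $W(u)\ge1$.

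*The model.* Enumerate the nodes, starting with the root. Assign to them points $p_u\in\mathbb R^d$, with the root at 0, and let $B_u$ be the closed Euclidean ball with center $p_u$ and radius $R_{|u|}$. By placing each point far enough from its predecessors, we can make the balls disjoint, make them tend to infinity, and ensure that

$$\sum_{u\ne u'}r(|u|+1)\,\mathrm{Prob}(p_u+\xi_0\in B_{u'})\,\max_iW(u'*i)\le\frac12.\tag{14}$$

Let $F(x)=p_{u*g(x-p_u)}$ on $B_u$, and $F(x)=0$ outside the balls. Take $\mathbf A=\mathbb R^d$, let $\mathbf K$ be the closure of the graph of $F$, and put

$$G(x,a)=a,\qquad c(x,a)=|x|/(1+|x|).$$

The map $F$ takes finitely many values on bounded sets, so Assumption 2(a) holds. It is locally constant off a closed null set, so $a_t=F(x_t)$ a.s. for $t\ge1$ under every policy.

*The limit system.* Under (2), the actions form a Markov chain on the nodes. Let $\sigma\ge1$ be its hitting time of the root. Call a step from $u$ a *stray* if the next state lies in some $B_{u'}$ with $u'\ne u$.

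Until a stray or a return to the root, the chain follows the test and visits each node at most once. So, from a node $u_0$, the paths without strays contribute at most $W(u_0)$ to $Er(\sigma)$. A first stray from $u$ occurs within $|u|+1$ steps. By submultiplicativity, (14) and induction, the paths with exactly $k\ge1$ strays contribute at most $2^{-k}$. Likewise, the probability of $k$ or more strays is at most $2^{-k}$. Hence $\sigma<\infty$ a.s., and $Er(\sigma)\le W(u_0)+1$.

In particular, the root is positive recurrent. So a stationary $\mu$ exists, and $\varrho\le\mu(c)<1=c_\infty$.

Now choose $R$ so large that, from the root, $E[r(\sigma);|\xi_0|>R]\le1/2$. A visit to the root followed by a disturbance of norm at most $R$ puts the process in the ball $D$ of radius $R$. Summing over the number of unsuccessful cycles gives $Er(\tau)\le2r(1)(W(u_0)+1)$ from $u_0$. Only finitely many actions occur in $D$, so (5) holds. This proves (i).

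*The time-varying system.* Start outside all the balls, so that $a_0=0$. With probability at least $1/4$, the observations $y_t=\xi_t+\varepsilon_te$ satisfy $T=\infty$ and $|y_t|\le R_t$ for all $t$. On this event, $x_{t+1}$ lies in the ball of a node of length $t$ for every $t$. Thus $|x_t|\to\infty$ and $\bar c_N\to1$. By Lemma 10 and Fatou's lemma, the expected average cost is at least $(1+3\varrho)/4>\varrho$. ∎

*Proof of Theorem 7.* (a) The compensator adds a random signal of its own. It then estimates and cancels the sum of that signal and $\theta_t$, as if it knew neither.

*The signal.* Put $V=\sum\delta_t$. With independent standard normal variables $N_{s,j}$, define

$$Y_t^j=w_j\sum_{s\le t}\sqrt{\delta_s}\,N_{s,j}.$$

Then $Y_t$ is an $\mathbf H$-valued martingale with $E\|Y_t\|^2\le V$. By Doob's inequality, $\sup_t\|Y_t\|\le2\sqrt V$ with probability at least $3/4$. Let the seed $\omega=(\omega_t)$ have the law of $Y$ conditioned on this event. Further, put

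$$R=V+2\sqrt V,\qquad\sigma=\inf\{t:\|Y_t\|>R\},\qquad\zeta_t=Y_t1\{t<\sigma\},$$

and let $\Lambda$ be the law of $\zeta$.

Adding $\theta\in\Theta$ to $Y$ shifts $N_{s,j}$ by $(\theta^j_s-\theta^j_{s-1})/(w_j\sqrt{\delta_s})$. The squares of these shifts sum to at most $V$. By Kakutani's theorem [10], a square summable shift of a standard Gaussian sequence has an equivalent law. So the law of $\theta+\omega$ is absolutely continuous with respect to that of $Y$. It is carried by the paths bounded by $R$, and on those paths the law of $Y$ is dominated by $\Lambda$. Hence

$$\mathrm{Law}(\theta+\omega)\ll\Lambda.\tag{15}$$

*The compensator.* Write $\Phi_t=\Phi(z_t)$ and $e_t=x_{t+1}-G(z_t)$. Define recursively

$$m_t=\frac{\int\zeta_t\,p_t(\zeta)\,\Lambda(d\zeta)}{\int p_t(\zeta)\,\Lambda(d\zeta)},\qquad p_t(\zeta)=\prod_{s<t}\gamma\big(e_s-\Phi_s(\zeta_s-m_s)\big),$$

and set $v_t=m_t-\omega_t$. The vector $m_t$ is a function of the observed trajectory alone, and $\|m_t\|\le R$.

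Fix $\pi$ and $x$. For a path $\zeta$, let $P^\zeta$ be the law of the trajectory when

$$e_t=U_t+\xi_t,\qquad U_t:=\Phi_t(\zeta_t-m_t).$$

The law under (7) is the mixture of the $P^\zeta$ over $\zeta=\theta+\omega$. By (15), it is absolutely continuous with respect to $\bar P:=\int P^\zeta\Lambda(d\zeta)$. It remains to prove that $\bar P\ll P^\pi_x$.

*The entropy bound.* Realize $\bar P$ jointly with $Y$, keeping $\mathcal F_t=\sigma(z_0,\dots,z_t)$. Bayes' formula gives $m_t=\bar E[\zeta_t|\mathcal F_t]$, since the policy kernels do not depend on $\zeta$. Thus $\bar E[U_t|\mathcal F_t]=0$ and $|U_t|\le2R$. Put $\lambda_t=\bar E[|U_t|^2|\mathcal F_t]$.

Given $\mathcal F_t$, the residual $e_t$ has density $\gamma_t(y)=\bar E[\gamma(y-U_t)|\mathcal F_t]$. The first order term in Taylor's formula has conditional mean zero. So Minkowski's inequality and Assumption 6 give

$$\int\gamma_t\log\frac{\gamma_t}{\gamma}\,dy\le\int\frac{(\gamma_t-\gamma)^2}{\gamma}\,dy\le C\lambda_t^2.\tag{16}$$

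Let $m_t^+=\bar E[\zeta_t|\mathcal F_{t+1}]$. The noise $\xi_t$ is independent of $(\zeta,\mathcal F_t)$, and $e_t$ is $\mathcal F_{t+1}$-measurable. Therefore

$$\lambda_t=\bar E[U_t\cdot e_t\,|\,\mathcal F_t]=\bar E[\Phi_t(m_t^+-m_t)\cdot e_t\,|\,\mathcal F_t].$$

Since $\bar E[|e_t|^2|\mathcal F_t]\le4R^2+E|\xi_0|^2$, the Cauchy–Schwarz inequality yields

$$\bar E\lambda_t^2\le C\bar E\|m_t^+-m_t\|^2=C\big(\bar E\|m_t^+\|^2-\bar E\|m_t\|^2\big).\tag{17}$$

To sum these bounds, write

$$\zeta_{t+1}-\zeta_t=(Y_{t+1}-Y_t)1\{t<\sigma\}-Y_{t+1}1\{\sigma=t+1\}.$$

The increment $Y_{t+1}-Y_t$ is centered and independent of $(Y_0,\dots,Y_t,\mathcal F_{t+1})$. Hence, by optional stopping,

$$\sum_t\bar E\|m_{t+1}-m_t^+\|\le\bar E[\|Y_\sigma\|;\sigma<\infty]\le\sqrt V.$$

Also $\|m_t^+\|^2\le\|m_{t+1}\|^2+2R\|m_{t+1}-m_t^+\|$. So (17) telescopes to $\sum_t\bar E\lambda_t^2\le C(R^2+2R\sqrt V)$.

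By (16) and the chain rule, the relative entropy of $\bar P$ with respect to $P^\pi_x$ on $\mathcal F_n$ is bounded in $n$. The density martingale is therefore uniformly integrable, and $\bar P\ll P^\pi_x$.

(b) We choose $\theta$ at random, so that ignoring it leaves a detectable mean while cancelling it adds a detectable variance.

*The offset.* Write $e=\phi_1$, and identify $\theta_t$ with its first coordinate. Put $\delta_t'=\min(w_1\delta_t,1/(t+1))$. By Cauchy condensation, $\sum_k2^k\delta'_{2^{k+1}}=\infty$.

Let $n_k$ be the least power of 2 with $n_k^{-2}\le\delta'_{2^{k+1}}$. If $n_k\le2^k$, cut $[2^k,2^{k+1})$ into intervals of length $n_k$. The remaining $k$ have $\delta'_{2^{k+1}}<4^{-k}$, and contribute a finite amount to the above series. We obtain intervals $I_1,I_2,\dots$ of lengths $l_i\ge2$, with $l_i\to\infty$ and $\Sigma_N:=\sum_{i\le N}1/l_i\to\infty$.

With independent fair signs $\sigma_i$, put

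$$\theta_t=\sigma_i\,l_i^{-2}\min(j,l_i-j)\qquad(t\in I_i,\ j=t-\min I_i),$$

and $\theta_t=0$ elsewhere. Every such sequence lies in $\Theta$ and tends to zero. The energy $\mathcal E_i:=\sum_{t\in I_i}\theta_t^2$ lies between $1/(12l_i)$ and $1/(4l_i)$.

*The statistic.* Let $\chi_t=e\cdot(\xi_t-E\xi_0)$ and $y_t=e\cdot(x_{t+1}-G(z_t)-E\xi_0)$. With $b=1+|e|_I^2$, define

$$\Gamma_N(y)=\sum_{i\le N}\sum_{t\in I_i}\Big[\theta_ty_t+\frac{b+1}{l_i}\big(y_t^2-E\chi_0^2\big)\Big].$$

Under (2) we have $y=\chi$. For fixed signs, the inner sums in $\Gamma_N(\chi)$ are independent and centered, with variance $O(1/l_i)$. Hence $\Gamma_N(\chi)=o(\Sigma_N)$ a.s. We will show that, under (7) with random signs,

$$\liminf\Gamma_N(y)/\Sigma_N\ge1/24\qquad\text{a.s.}\tag{18}$$

By Fubini's theorem, (18) then holds for some fixed sequence of signs, which proves singularity.

Under (7), $y_t=\Delta_t+\chi_t$, where $\Delta_t=\theta_t-u_t$ and $u_t=e\cdot\Phi_tv_t$. By the martingale strong law, the sum of the terms $\Delta_t\chi_t/l_i$ is $O(1)+o(\sum\Delta_t^2/l_i)$. Thus

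$$\Gamma_N(y)\ge\sum_{i\le N}\sum_{t\in I_i}\Big[\theta_t\Delta_t+\frac b{l_i}\Delta_t^2\Big]-o(\Sigma_N).$$

Each bracket is a convex quadratic in $u_t$, minimized at $\theta_t(1+l_i/(2b))\in[-1,1]$. So the inequality persists if each $u_t$ is replaced by its projection on $[-1,1]$, as we now do. Put

$$A_i=\sum_{t\in I_i}\theta_tu_t,\qquad W_i=\frac1{l_i}\sum_{t\in I_i}u_t^2\le1,$$

so that $A_i^2\le W_i/4$. Since $\Delta_t^2\ge u_t^2/2-\theta_t^2$,

$$\Gamma_N(y)\ge\sum_{i\le N}\Big(\mathcal E_i-A_i+\frac b2W_i\Big)-o(\Sigma_N).\tag{19}$$

*The information bound.* Let $\mathcal G_i$ be generated by the seed, all the randomization used by $\pi$, the signs $\sigma_1,\dots,\sigma_{i-1}$, and the noise before $I_i$. Given $\mathcal G_i$, the $u_t$ with $t\in I_i$ are functions of $(\theta_te+\xi_t)_{t\in I_i}$. Let $p_\pm$ be the density of this vector when $\sigma_i=\pm1$.

The posterior mean of $\sigma_i$ is $\bar\sigma=(p_+-p_-)/(p_++p_-)$. The squared Hellinger distance is subadditive over products, so the first computation in Lemma 11 gives

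$$E\bar\sigma^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le|e|_I^2\,\mathcal E_i.$$

Writing $\bar W_i=E[W_i|\mathcal G_i]$, we deduce that

$$E[A_i|\mathcal G_i]=E\Big[\bar\sigma\sum_{t\in I_i}|\theta_t|u_t\,\Big|\,\mathcal G_i\Big]\le\frac{|e|_I}2\sqrt{\mathcal E_i\bar W_i}\le\frac{\mathcal E_i}2+\frac{|e|_I^2}8\bar W_i.$$

Both $A_i$ and $W_i$ are $\mathcal G_{i+1}$-measurable, with conditional variances at most $\bar W_i$. Replacing them in (19) by their conditional means therefore changes the sum by $O(1)+o(\sum_{i\le N}\bar W_i)$. Since $b/2>|e|_I^2/8$, we get $\Gamma_N(y)\ge\frac12\sum_{i\le N}\mathcal E_i-o(\Sigma_N)$, and (18) follows. ∎

*Proof of Corollary 8.* Apply Theorem 7(a) with $G(x,a)=F(x)+B(x)a$ and $\phi_j=B\psi_j$. Let $a_t$ be chosen by the nominal optimal policy, whose cost is $\widehat\varrho$, and use the control

$$u_t=a_t-\sum_jv_t^j\psi_j(x_t).$$

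Then (8) becomes (7), and absolute continuity gives $\limsup\bar c_N=\widehat\varrho$ a.s.

Conversely, fix $(\theta_t)$. The substitution $a_t=u_t+\sum_j\theta_t^j\psi_j(x_t)$ turns any policy for (8), conditioned on its seed if it has one, into a nominal policy with the same state process. Hence $\limsup\bar c_N\ge\widehat\varrho$ a.s. under that policy. ∎
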